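# ON THE CONVERGENCE OF THE 0-STATENTROPY ESTIMATOR FOR SELF-SIMILAR MEASURES WITH OVERLAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timofeev's second estimator for the 0-statentropy is computed from the distances of $n$ independent points to their $k$th and $(k+1)$st nearest neighbors, with $k$ fixed. We study its convergence for nonatomic self-similar measures on $\mathbb R^d$ whose pieces may overlap.

Almost sure convergence to the Hausdorff dimension is proved in two cases. In the first, the dimension equals $d$; the measure may be singular. In the second, the dimension equals the entropy of the weights divided by the Lyapunov exponent, and the weights are not all powers of one number. On the line, for the natural weights, ratios less than $1/2$, and almost all translations, the estimator diverges in all other cases.

If one independent coordinate with a fixed distribution is appended to each point, the estimator converges to the dimension plus a known constant. This holds for every nonatomic self-similar measure and every stationary ergodic process with a finite alphabet.

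## Introduction

In [Tim06], Timofeev defined the statentropy of a measure through the radii of balls of a given mass, and proposed two estimators for it. The first involves division by $\ln n$, which limits its accuracy. The second compares the distances to two consecutive neighbors. Its consistency is proved in [Tim06, Theorem 3] under an asymptotic expansion that is not verified there for any measure.

We ask *for which self-similar measures the second estimator converges when the pieces of the measure are allowed to overlap*. The existence of the dimension does not decide this. The dimension is an average over all scales, whereas the estimator sees only balls of mass about $1/n$. Moreover, overlaps destroy the renewal equation by which such problems are usually solved.

On the line we obtain the following answer for measures that have the expected dimension. Convergence can fail only if the dimension is less than 1 and all the weights are powers of one number. For the natural weights, ratios less than $1/2$, and almost all translations, these two conditions are also sufficient for failure. A simple randomization makes the estimator work for all self-similar measures.

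Only the 0-statentropy is considered, and no rate of convergence is claimed.

The sections have the following contents.

- §1 contains the definitions and the statements of the results.
- §2 compares them with earlier work.
- §3 reduces the behavior of the estimator to that of one monotone function.
- §4 proves a renewal theorem that requires only an asymptotic scaling relation, with no rate.
- §5 treats self-similar measures. The case of full dimension needs a separate argument, based on a random walk on the space of balls.
- §6 treats symbolic dynamical systems and the randomized estimator.

## §1. Setting, notation, and main results

**1.1. The 0-statentropy and its estimator.** Let $\mu$ be a Borel probability measure on a compact metric space $(\Omega,\rho)$ of diameter at most 1. All balls $B(x,r)$ are closed. For $0<t\le1$, put

$$\nu(t,x)=\min\{r\ge0:\mu(B(x,r))\ge t\},\qquad \chi(t)=\exp\int\ln\nu(t,x)\,d\mu(x).\tag{1.1}$$

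The *0-statentropy* is the limit of $\ln t/\ln\chi(t)$ as $t\to0$.

Let $\xi_1,\xi_2,\dots$ be independent points with distribution $\mu$. Let $R^{(k)}_{n,i}$ be the $k$th smallest of the numbers $\rho(\xi_i,\xi_j)$, $j\le n$, $j\ne i$. The estimator [Tim06, (1.12)] with $\beta=0$ is

$$\eta_n^{(k)}=\Bigl(\frac kn\sum_{i=1}^n\ln\frac{R_{n,i}^{(k+1)}}{R_{n,i}^{(k)}}\Bigr)^{-1}.\tag{1.2}$$

Throughout, $k\ge1$ is arbitrary but fixed. The estimator does not change when the metric is multiplied by a constant.

We shall prove that $\eta^{(k)}_n\to D$ by establishing the relation

$$\lim_{t\to0}\chi(ct)/\chi(t)=c^{1/D},\qquad 0<c\le1.\tag{1.3}$$

This is stronger than saying that the 0-statentropy equals $D$.

**1.2. Self-similar measures.** Let $S_i$, $i\in I$, be finitely many similarities of $\mathbb R^d$ with ratios $r_i\in(0,1)$ and with no common fixed point. Let $p=(p_i)$ be a positive probability vector. The *self-similar measure* is the probability measure $\mu=\sum p_i\,\mu\circ S_i^{-1}$. We denote its support by $K$ and put

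$$H=-\sum p_i\ln p_i,\qquad \Lambda=-\sum p_i\ln r_i .$$

By [FH09], $\mu$ is exact dimensional and $\dim\mu\le\min\{d,H/\Lambda\}$. We call $p$ *lattice* if all the $p_i$ are integer powers of one number.

**Theorem 1.** *Let $\mu$ be a self-similar measure on $\mathbb R^d$ with $\dim\mu=d$. Then*

$$\lim_{t\to0}\int\sup_{0<c\le1}\Bigl|\Bigl(\frac{\nu(ct,x)}{\nu(t,x)}\Bigr)^d-c\Bigr|\,d\mu(x)=0.\tag{1.4}$$

*Almost surely, $\eta_n^{(k)}\to d$, and for every $u\ge1$ the proportion of indices $i\le n$ with $R^{(k+1)}_{n,i}>uR^{(k)}_{n,i}$ tends to $u^{-kd}$.*

Thus, the Pareto law for the ratios of neighbor distances does not require a density. For example, take the maps $x/3$, $(x+1)/3$, $(x+\sqrt2)/3$ with equal weights. The measure has dimension 1 by [Ho14], while its support has zero length by [Ke97].

**Theorem 2.** *Let $\mu$ be a self-similar measure on $\mathbb R^d$ with $\dim\mu=H/\Lambda$, and let $p$ be nonlattice. Then (1.3) holds with $D=\dim\mu$, and $\eta_n^{(k)}\to\dim\mu$ almost surely.*

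**Theorem 3.** *Let $d=1$ and $S_i(x)=\lambda_ix+b_i$, where $\sum|\lambda_i|<1$, and let $p$ be lattice. For Lebesgue almost every $b=(b_i)$, and for every $b$ such that the sets $S_iK$ are disjoint, the sequence $\eta_n^{(k)}$ almost surely has no limit.*

**1.3. Consequences on the line.** For $d=1$, the formula

$$\dim\mu=\min\{1,H/\Lambda\}\tag{1.5}$$

is known in the following cases:

- for some $c>0$ and infinitely many $j$, any two $j$-fold compositions with different index words and the same linear part differ by at least $c^j$ [Ho14];
- the $\lambda_i$ and $p$ are fixed, $\max|\lambda_i|<1/2$, and $b$ lies outside a null set [JPS07];
- $\mu$ is the Bernoulli convolution $\mu_\lambda$, the law of $\sum\pm\lambda^j$ with independent fair signs, and $\lambda$ is not a root of a nonzero polynomial with coefficients $0,\pm1$ [Ho14, Va19].

The dimension formula announced in the preprint [OA26] gives (1.5) whenever there are no exact overlaps. Our proofs do not use it.

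The next two statements follow at once from Theorems 1–3.

**Corollary 1.** *If $d=1$ and (1.5) holds, then $\eta_n^{(k)}\to\dim\mu$ almost surely, except possibly when $p$ is lattice and $H<\Lambda$.*

**Corollary 2.** *Let $d=1$, fix $\lambda_i$ with $0<|\lambda_i|<1/2$, and take the natural weights $p_i=|\lambda_i|^s$, where $\sum|\lambda_i|^s=1$. For almost every $b$, the following holds with probability 1. If $s<1$ and $p$ is lattice, then $\eta_n^{(k)}$ has no limit. Otherwise $\eta_n^{(k)}\to\min\{1,s\}$.*

The method also reaches a measure for which (1.5) fails.

**Corollary 3.** *For $\mu_\lambda$, the following statements hold almost surely.*

(a) *If $\lambda<1/2$, then $\eta_n^{(k)}$ has no limit.*

(b) *If $\lambda\in[1/2,1)$ is not a root of a nonzero polynomial with coefficients $0,\pm1$, then $\eta_n^{(k)}\to1$.*

(c) *If $\lambda=(\sqrt5-1)/2$, then $\eta_n^{(k)}\to\dim\mu_\lambda$.*

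Parts (a) and (b) are special cases of Theorems 3 and 1. Part (c) is proved in Subsection 5.5.

Two cases are not settled in general: measures with $\dim\mu<\min\{d,H/\Lambda\}$, and lattice weights with $\dim\mu<d$ outside the scope of Theorem 3. The modification described next covers both.

**1.4. An added coordinate.** On a sequence space we use the metric $\rho(x,y)=\theta^{-j}$, where $j\ge0$ is the first index with $x_j\ne y_j$ and $\theta>1$. An ergodic shift-invariant measure of entropy $h$ then has dimension $h/\ln\theta$.

Let $\Omega_*$ be the sequence space on three letters with $\theta=e$. Let $\mu_*$ be the Bernoulli measure on it with weights $q=(1/2,1/3,1/6)$, and put $h_*=-\sum q_i\ln q_i$.

**Theorem 4.** *Let $\mu$ be any self-similar measure as in Subsection 1.2, or any ergodic shift-invariant measure on a sequence space with a finite alphabet. Compute (1.2) from independent points with distribution $\mu\times\mu_*$, using the maximum metric on the product. Then*

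$$\eta_n^{(k)}-h_*\to\dim\mu\quad\text{almost surely.}$$

In particular, the ratio of the first two neighbor distances among independent trajectories gives a strongly consistent entropy estimator for all stationary ergodic processes with a finite alphabet.

## §2. Earlier work

**2.1. Nearest neighbor ratios.** For $k=1$, (1.2) is the maximum likelihood form of the TWO-NN estimator [FDRL17], and a pooled form of the estimator of Levina and Bickel [LB04]. Limit theorems for such statistics were proved by Penrose and Yukich [PY13] for densities on manifolds. The recent paper [OBRS26] works in the same setting and leaves fractal measures open. The first assertion of Theorem 1 is what replaces the existence of a density in our arguments.

**2.2. Oscillations and renewal theory.** Log-periodic oscillations of dimension estimates were observed by Badii and Politi [BP84]. For Markov measures on sequence spaces, Timofeev [Tim10] computed the bias of the nearest neighbor entropy estimator and found it to be discontinuous in the transition probabilities.

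The distinction between lattice and nonlattice cases is familiar from Lalley's work on separated fractals and Hölder potentials [La88, La89], and from the analysis of tries [Ja12]. When the sets $S_iK$ are disjoint, Theorems 2 and 3 are within reach of these classical methods. The contribution here is the treatment of overlaps, of singular measures of full dimension, and of arbitrary ergodic processes.

**2.3. Overlapping measures.** Bárány, Käenmäki, Pyörälä, and Wu [BKPW23] proved that all self-similar measures are uniformly scaling. Their theorem, like exact dimensionality, concerns averages over a long range of radii. Relations (1.3) and (1.4) concern every small value of the mass, with a radius that depends on the point.

**2.4. Borrowed techniques.** §3 uses standard tools: Stone's cone argument [St77], McDiarmid's inequality [Mc89], and Wiener's Tauberian theorem. For concentration in sequence spaces, compare [KT08]. Passing to limits of translates in §4 follows the proof of the renewal theorem in [Fe71, Chapter XI]. Lemma 2 is a form of the asymptotic ratio set argument [Kr70]. The transversality estimate in Subsection 5.4 is of the kind used in [PSS00].

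## §3. Properties of the estimator

From now on, $C$ denotes positive constants that may change from line to line.

Let $m(r)$ be a distribution function on $[0,1]$, positive for $r>0$, such that for some $\alpha>0$

$$m(\varepsilon r)\le C\varepsilon^\alpha m(r),\qquad 0<\varepsilon,r\le1.\tag{3.1}$$

Put $L(s)=-\ln\min\{r:m(r)\ge e^{-s}\}$ for $s\ge0$, and $L(s)=L(0)$ for $s<0$. This function is nondecreasing and tends to $\infty$.

**Lemma 1.** *With a constant depending only on those in (3.1),*

$$0\le L(0)\le C,\qquad |L(s)-L(s')|\le C(1+|s-s'|).\tag{3.2}$$

*Proof.* Choose $\varepsilon$ with $C\varepsilon^\alpha\le1/e$ in (3.1). Then $m(\varepsilon)<1$, which bounds $L(0)$. If $s\ge0$ and $r<e^{-L(s)}$, then $m(r)<e^{-s}$, so that $m(\varepsilon r)<e^{-s-1}$. Hence $L(s+1)\le L(s)+\ln(1/\varepsilon)$. □

We call $\mu$ *uniformly perfect* if the functions $m(x,r)=\mu(B(x,r))$ satisfy (3.1) uniformly in $x\in\operatorname{supp}\mu$. Denote the corresponding functions by $L(s,x)$, and put

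$$\Psi(s)=\int L(s,x)\,d\mu(x).$$

Then $\Psi(s)=-\ln\chi(e^{-s})$ for $s\ge0$. Relation (1.3) means that $\Psi(s+a)-\Psi(s)\to a/D$ for every $a$.

**Proposition 1.** *Let $\Omega\subset\mathbb R^d\times Z$ carry the maximum metric, where $Z$ is ultrametric and either factor may be a point. Let $\mu$ be uniformly perfect.*

(a) *If (1.3) holds, then $\eta_n^{(k)}\to D$ almost surely.*

(b) *If the jump of $\Psi$ at $s$ does not tend to 0 as $s\to\infty$, then $\eta_n^{(k)}$ almost surely has no limit in $[0,\infty]$.*

(c) *For a bounded Borel function $g$, the difference between $\frac1n\sum_i g(R^{(k)}_{n,i}/R^{(k+1)}_{n,i})$ and its mean tends to 0 almost surely.*

*Proof.* We first prove concentration. Given $z\in\Omega$, cones of angular diameter at most $\pi/3$ in the first coordinate split $\Omega$ into $N=N(d)$ classes. Within each class,

$$\rho(x,y)\le\max\{\rho(x,z),\rho(y,z)\}.$$

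Adding $z$ to a sample changes the $k$th neighbor distance of $\xi_i$ only if this distance exceeds $\rho(\xi_i,z)$. Each class contains at most $k$ such points. Indeed, among $k+1$ of them, the point $\xi_i$ farthest from $z$ would have the other $k$ within distance $\rho(\xi_i,z)$.

Hence, replacing one sample point changes at most $2kN+1$ of the numbers $R_{n,i}^{(k)}$. McDiarmid's inequality and the Borel–Cantelli lemma give (c). They give the same conclusion for

$$\frac1n\sum_i\min\{-\ln R^{(k)}_{n,i},\,(4/\alpha)\ln n\},$$

whose differences are $O(n^{-1}\ln n)$.

By (3.1), $\mathsf P\{R_{n,i}^{(1)}\le r\}\le Cnr^\alpha$. So the truncation changes this average with probability $O(n^{-2})$, and changes its mean by $O(n^{-3})$. Applying this to $k$ and $k+1$, we obtain

$$1/\eta_n^{(k)}-E_n\to0\quad\text{a.s.},\qquad E_n=\mathsf E\bigl[1/\eta_n^{(k)}\bigr].\tag{3.3}$$

Next we find $E_n$. Let $\tau_1\le\dots\le\tau_{n-1}$ be the order statistics of independent uniform variables on $[0,1]$. Given $\xi_i=x$,

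$$(R^{(k)}_{n,i},R^{(k+1)}_{n,i})\ \text{ has the law of }\ (\nu(\tau_k,x),\nu(\tau_{k+1},x)).\tag{3.4}$$

Therefore,

$$E_n=k\int\mathsf P\{\tau_k<e^{-s}<\tau_{k+1}\}\,d\Psi(s)=k\binom{n-1}k\int e^{-ks}(1-e^{-s})^{n-1-k}\,d\Psi(s).$$

Put $s=\ln n+v$. The kernel is at most $Ce^{-kv}\exp(-e^{-v}/2)$ for large $n$, and it converges locally uniformly to the probability density

$$\kappa(v)=e^{-kv}\exp(-e^{-v})/(k-1)!.$$

By (3.2), the measure $d\Psi$ is uniformly bounded on unit intervals. Consequently,

$$E_n=\int\kappa(s-\ln n)\,d\Psi(s)+o(1),\tag{3.5}$$

and $E_n$ is bounded. Under (1.3), the translates of $d\Psi$ converge vaguely to $ds/D$. This proves (a).

Finally, suppose that $\eta_n^{(k)}$ has a limit with positive probability. By (3.3), $E_n$ tends to some number $c$. Let $M$ be any vague limit of the measures $d\Psi(s_j+\cdot)$ with $s_j\to\infty$. Since $\ln(n+1)-\ln n\to0$, (3.5) gives $\int\kappa(s-a)\,dM(s)=c$ for all $a$.

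The Fourier transform of $\kappa$ is $\Gamma(k+i\,\cdot)/\Gamma(k)$, which has no zeros. Wiener's theorem, applied to mollifications of $M-c\,ds$, shows that $M=c\,ds$. Thus no such limit has an atom, and the jumps of $\Psi$ tend to 0. This proves (b). □

## §4. A renewal theorem

Let $T$ be a measure-preserving map of a standard probability space $(X,P)$. Let $m(x,r)$ be a measurable family of distribution functions on $[0,1]$, positive for $r>0$. Let $\ell$ be a measurable function on $X$ lying between two positive constants.

We call the family *scaling* if the functions

$$f(x,r)=\ln\frac{m(Tx,r)}{m(x,e^{-\ell(x)}r)}\tag{4.1}$$

converge almost everywhere to a limit $f(x)$ as $r\to0$, and $f^*=\sup_{0<r\le1}|f(\cdot,r)|$ is integrable. We write $f_N=\sum_{j<N}f\circ T^j$, and define $\ell_N$ likewise.

**Theorem 5.** *Let a scaling family satisfy (3.1) uniformly in $x$. Suppose that*

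(i) *there is $D>0$ such that $\int_Af\,dP=D\int_A\ell\,dP$ for all $T$-invariant sets $A$;*

(ii) *every bounded measurable function $U$ on $X\times\mathbb R$ satisfying*

$$U(x,t)=U(Tx,t-f(x))\quad\text{a.e.}\tag{4.2}$$

*agrees almost everywhere with a function of $x$ alone.*

*Then, for every measurable $A\subset X$ and every real $a$,*

$$\lim_{s\to\infty}\int_A\bigl(L(s+a,x)-L(s,x)\bigr)\,dP(x)=\frac{aP(A)}D.\tag{4.3}$$

*Proof.* We begin by inverting (4.1). For almost every $x$, every $\delta>0$, and all sufficiently large $s$,

$$L(s+f(x)-\delta,x)\le L(s,Tx)+\ell(x)\le L(s+f(x)+\delta,x).\tag{4.4}$$

Indeed, $r=e^{-L(s,Tx)}$ tends to 0 and $m(Tx,r)\ge e^{-s}$. So $m(x,e^{-\ell}r)\ge e^{-s-f-\delta}$, which is the right inequality. For $r'<r$ we have $m(Tx,r')<e^{-s}$, and so $m(x,e^{-\ell}r')<e^{-s-f+\delta}$. This gives the left inequality.

For all $s\ge f^*(x)$, the same argument proves (4.4) with $f\pm\delta$ replaced by $\pm f^*$. Combining this with (3.2), which also covers $s<f^*(x)$, we get

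$$|L(s,x)-L(s,Tx)|\le C(1+f^*(x)),\qquad s\in\mathbb R.\tag{4.5}$$

Let $\varphi$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Put

$$\widetilde L(s,x)=\int L(s+v,x)\varphi(v)\,dv,\qquad u=\partial_s\widetilde L.$$

By (3.2), $u$ and $\partial_su$ are bounded. Hence (4.4) implies

$$Y(s,x):=\widetilde L(s+f(x),x)-\widetilde L(s,Tx)\to\ell(x)\quad\text{a.e.},\tag{4.6}$$

and $|Y|\le C(1+f^*)$ by (4.5). Since $Y$ converges and $\partial_s^2Y$ is bounded, we also have

$$\partial_sY=u(s+f(x),x)-u(s,Tx)\to0\quad\text{a.e.}\tag{4.7}$$

Let $U$ be a weak-* limit in $L^\infty(P\times dt)$ of the functions $u_j(x,t)=u(s_j+t,x)$, where $s_j\to\infty$. The map $(x,t)\mapsto(Tx,t-f(x))$ preserves $P\times dt$, so composition with it is weak-* continuous. By (4.7), $U$ satisfies (4.2). By (ii), $U=U(x)$, and this function is $T$-invariant.

It remains to identify $U$. If $A$ is invariant, then $\widetilde L(s,Tx)$ and $\widetilde L(s,x)$ have the same integral over $A$. Therefore,

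$$\int_A\int_0^{f(x)}u_j(x,t)\,dt\,dP=\int_AY(s_j,x)\,dP.$$

Since $f$ is integrable, the left side tends to $\int_AUf\,dP$. By (i) and the invariance of $U$, this equals $D\int_AU\ell\,dP$. The right side tends to $\int_A\ell\,dP$ by dominated convergence. Taking $A=\{U>1/D\}$ and $A=\{U<1/D\}$, we conclude that $U=1/D$.

Every sequence $s_j\to\infty$ has a subsequence along which $u_j$ converges weak-*. Thus (4.3) holds for $\widetilde L$. Finally,

$$\widetilde L(s-\varepsilon,x)\le L(s,x)\le\widetilde L(s+\varepsilon,x),$$

and $\varepsilon$ is arbitrary. □

For an ergodic shift with $f$ the logarithm of its Jacobian, condition (ii) says that the orbit relation has Krieger type $\mathrm{III}_1$. We need only the following test for it.

Suppose that $(X,P)$ is the product of a probability space and a sequence space with a Bernoulli measure of positive weights. For a word $w$, let $x^{n,w}$ be obtained from $x$ by writing $w$ in the places $n,\dots,n+|w|-1$ of the sequence coordinate.

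**Lemma 2.** *Let $w,w'$ be words of equal length, and let $c\in\mathbb R$. Suppose that for every $n$ there is $N$ such that, almost everywhere,*

$$T^Nx^{n,w}=T^Nx^{n,w'},\qquad f_N(x^{n,w})-f_N(x^{n,w'})=c.$$

*Then every bounded solution of (4.2) has period $c$ in $t$. If two incommensurable numbers $c$ arise in this way, then (ii) holds.*

*Proof.* The image of $P$ under $x\mapsto x^{n,w}$ is at most $CP$, with $C$ independent of $n$. So we may iterate (4.2) at the modified points, obtaining

$$U(x^{n,w},t+c)=U(x^{n,w'},t)\quad\text{a.e.}$$

For any $M>0$, approximate $U$ in $L^1(X\times[-M,M])$ by functions that depend on only finitely many letters of the sequence coordinate. The bound on the image measure shows that $U(x^{n,w},t)\to U(x,t)$ in this space as $n\to\infty$. The same is true for $w'$. Hence $U(x,t+c)=U(x,t)$.

The periods form a closed subgroup of $\mathbb R$, which gives the last assertion. □

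## §5. Self-similar measures

**5.1. Preliminaries.** We normalize the metric so that $\operatorname{diam}K=1$, and put $r_-=\min r_i$, $r_+=\max r_i$. For a word $v=i_1\dots i_j$, let $S_v=S_{i_1}\circ\dots\circ S_{i_j}$, and let $p_v,r_v$ be the corresponding products.

For $0<r<1$, let $W(r)$ be the set of words $v$ such that $r_v\le r$ and no proper prefix has this property. Then

$$\mu=\sum_{v\in W(r)}p_v\,\mu\circ S_v^{-1},\qquad r_-r<r_v\le r\quad(v\in W(r)).\tag{5.1}$$

Let $X=I^{\mathbb N}$, let $P$ be the Bernoulli measure with weights $p$, and let $T$ be the shift. The coding map $\pi x=\lim S_{x_0\dots x_j}(0)$ carries $P$ to $\mu$.

The next two lemmas are essentially known; compare [RS20] and [FH09].

**Lemma 3.** *The functions $\mu(B(y,r))$ satisfy (3.1) uniformly in $y\in\mathbb R^d$.*

*Proof.* The support contains two points at distance 1. So there is $\gamma<1$ such that every ball of radius $1/4$ has mass at most $\gamma$.

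Apply (5.1) to $B=B(y,r_-r/4)$. Each term $\mu(S_v^{-1}B)$ is at most $\gamma$, and it vanishes unless $S_vK\subset B(y,2r)$. Hence $\mu(B)\le\gamma\mu(B(y,2r))$. Iteration gives (3.1). □

**Lemma 4.** *The family $m(x,r)=\mu(B(\pi x,r))$ is scaling with $\ell(x)=-\ln r_{x_0}$. Moreover, $f(x)\le-\ln p_{x_0}$ and $\int f\,dP=\Lambda\dim\mu$.*

*Proof.* Put $\mu_i=p_i\,\mu\circ S_i^{-1}\le\mu$. This is the image under $\pi$ of the restriction of $P$ to $\{x_0=i\}$. On that set,

$$f(x,r)=-\ln p_i+\ln\frac{\mu_i(B(\pi x,r_ir))}{\mu(B(\pi x,r_ir))}.$$

By the differentiation theorem, the fraction tends to $(d\mu_i/d\mu)(\pi x)=P(x_0=i\mid\pi x)$. By the Besicovitch covering theorem,

$$\mu_i\Bigl\{y:\inf_{r>0}\frac{\mu_i(B(y,r))}{\mu(B(y,r))}<\varepsilon\Bigr\}\le C\varepsilon.$$

So $f^*$ is integrable, and $\int f\,dP=H-H(x_0\mid\pi x)$, where the last term is the conditional entropy. The theorem of Feng and Hu [FH09, Theorem 2.8] states that this difference equals $\Lambda\dim\mu$. □

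Since $T$ is ergodic, condition (i) of Theorem 5 holds with $D=\dim\mu$, which is positive by Lemma 3. Thus *condition (ii) implies (1.3) with $D=\dim\mu$ for any self-similar measure.*

**5.2. Proof of Theorem 2.** If $\dim\mu=H/\Lambda$, then Lemma 4 forces $f(x)=-\ln p_{x_0}$ almost everywhere.

Let $U$ be a bounded solution of (4.2), and put $V(t)=\int U(x,t)\,dP$. Then

$$V(t)=\sum p_iV(t+\ln p_i)\quad\text{a.e.}$$

The numbers $\ln p_i$ generate a dense subgroup of $\mathbb R$. By the Choquet–Deny lemma [Fe71, Chapter XI], the bounded continuous solutions of this equation are constant. Mollifying, we see that $V$ is constant almost everywhere.

By (4.2), the conditional mean of $U(\cdot,t)$ given $x_0,\dots,x_{N-1}$ is $V(t-f_N(x))$. Martingale convergence shows that $U$ is constant. So (ii) holds, and Proposition 1(a) completes the proof. □

**5.3. Proof of Theorem 1.** On the space of all balls $B=B(y,r)$ in $\mathbb R^d$, consider the measure $d\omega=r^{-d-1}dy\,dr$. It is invariant under similarities. Define the discrepancy

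$$\Delta(B)=\sup_{B'}\Bigl|\mu(B')-\mu(B)\frac{|B'|}{|B|}\Bigr|\le\mu(B),$$

where $B'$ runs over the closed balls in the interior of $B$ and $|\cdot|$ is volume. Approximation from outside reduces the supremum to a countable one, so $\Delta$ is measurable.

We shall compare a layer of balls of given radius with a layer of balls of given mass:

$$\mathcal R_\delta=\{B:\delta\le r<\delta/r_-\},\qquad \mathcal M_t=\{B:r\le1,\ t\le\mu(B)<2t\}.$$

**Lemma 5.** *If $\dim\mu=d$, then $\inf_{0<\delta<r_-}\int_{\mathcal R_\delta}\Delta\,d\omega=0$.*

*Proof.* Let $\mathcal D_n$ be the partition into dyadic cubes of side $2^{-n}$, and let $H_n$ be its entropy. Exact dimensionality and Fatou's lemma give $\liminf H_n/n\ge d\ln2$.

Fix a large integer $l$. Let $\tilde\mu$ be obtained by spreading the mass of each cube of $\mathcal D_n$ uniformly over that cube. The relative entropy of $\mu$ with respect to $\tilde\mu$ on $\mathcal D_{n+2l}$ is

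$$2ld\ln2-(H_{n+2l}-H_n)\ge0.$$

Its infimum over $n$ is 0. By Pinsker's inequality, we can choose $n$ so that

$$\sum_{Q\in\mathcal D_{n+2l}}|\mu(Q)-\tilde\mu(Q)|\le2^{-l}.$$

Take $\delta=2^{-n-l}$ and $B\in\mathcal R_\delta$. Let $\Sigma(B)$ be the part of the last sum over the cubes meeting $B$. These cubes lie in the doubled ball $2B$.

Suppose first that $2B$ lies in one cube of $\mathcal D_n$, so that $\tilde\mu$ is uniform on it. For any ball $B'\subset B$, the small cubes meeting $\partial B'$ have total volume at most $C2^{-l}|B|$. Hence $|\mu(B')-\tilde\mu(B')|\le\Sigma(B)+C2^{-l}\tilde\mu(B)$, and

$$\Delta(B)\le2\Sigma(B)+C2^{-l}\tilde\mu(B).$$

Otherwise we use $\Delta(B)\le\Sigma(B)+\tilde\mu(2B)$. In this case $2B$ lies in the $4r$-neighborhood of the faces of $\mathcal D_n$, which has $\tilde\mu$-measure at most $C2^{-l}$.

Integrating these bounds against $r^{-d}dy$ and then against $dr/r$, we obtain $\int_{\mathcal R_\delta}\Delta\,d\omega\le C2^{-l}$. □

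The main step is to transfer this information from one radius to all small masses.

**Lemma 6.** *For every self-similar measure, $\int_{\mathcal M_t}\mu(B)\,d\omega\le C$, and*

$$\limsup_{t\to0}\int_{\mathcal M_t}\Delta\,d\omega\le C\Bigl(\int_{\mathcal R_\delta}\Delta\,d\omega\Bigr)^{1/2},\qquad0<\delta<r_-,$$

*with $C$ independent of $t$ and $\delta$.*

*Proof.* Let $F$ be the indicator of $\mathcal M_t$. By Fubini's theorem,

$$\int F(B)\mu(B)\,d\omega=\int d\mu(x)\int_{|z|<1}dz\int F(B(x+rz,r))\,\frac{dr}r.$$

Suppose that $r'<r$ both contribute to the inner integral. Then $\mu(B(x,2r'))\ge t$ and $\mu(B(x,(1-|z|)r))<2t$. By Lemma 3, $r/r'\le C/(1-|z|)$. The logarithm of this bound is integrable in $z$. Thus

$$t\int F\,d\omega\le\int F(B)\mu(B)\,d\omega\le C.\tag{5.2}$$

For a nonnegative function $g$ of a ball, put

$$Gg(B)=\sum_vp_v\,g(S_vB),\qquad G^*g(B)=\sum_vp_v\,g(S_v^{-1}B).$$

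The sums run over all words, including the empty one. These operators are adjoint with respect to $\omega$.

The operator $G$ is the Green operator of the random walk $B_0=B$, $B_j=S_{a_j}B_{j-1}$, where the letters $a_j$ are independent with law $p$. By the Markov property,

$$(GF)^2\le\mathsf E\Bigl(\sum_jF(B_j)\Bigr)^2\le2G(F\cdot GF).\tag{5.3}$$

We need two bounds for $G^*$. If $B=B(y,r)$ and $F(S_v^{-1}B)=1$, then $r\le r_v$ and $S_vK$ meets $B$. Hence $S_vK\subset B(y,2r_+^{|v|})$. Summing over the words of each length and using Lemma 3, we get

$$G^*F(B)\le\sum_{j\ge0}\mu(B(y,2r_+^j))\le C.\tag{5.4}$$

Next, let $g(B)=\mu(B)\mathbf 1_{\mathcal R_\delta}(B)$. The number $p_v\mu(S_v^{-1}B)$ is the probability that $x$ begins with $v$ and $\pi x\in B$. Every $x$ has a bounded number of prefixes $v$ with $\delta\le r/r_v<\delta/r_-$. Therefore,

$$G^*g(B)\le C\mu(B).\tag{5.5}$$

Now use (5.3), (5.5), (5.4), and (5.2), in this order:

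$$\int g\,(GF)^2d\omega\le2\int G^*g\cdot F\cdot GF\,d\omega\le Ct\int F\cdot GF\,d\omega=Ct\int F\cdot G^*F\,d\omega\le C.\tag{5.6}$$

Let $B$ have radius $r<\delta$. For $v\in W(r/\delta)$ we have $S_v^{-1}B\in\mathcal R_\delta$. So (5.1) and the triangle inequality give

$$\Delta(B)\le\sum_{v\in W(r/\delta)}p_v\Delta(S_v^{-1}B)\le G^*(\Delta\mathbf 1_{\mathcal R_\delta})(B).$$

By the Schwarz inequality, the bound $\Delta\mathbf 1_{\mathcal R_\delta}\le g$, and (5.6),

$$\int_{r<\delta}F\Delta\,d\omega\le\int_{\mathcal R_\delta}\Delta\cdot GF\,d\omega\le C\Bigl(\int_{\mathcal R_\delta}\Delta\,d\omega\Bigr)^{1/2}.$$

The balls that meet $K$ and have $\delta\le r\le1$ form a set of finite $\omega$-measure. Since $F\Delta\le2t$, their contribution tends to 0. □

Now let $\dim\mu=d$. By Lemmas 5 and 6, the integral $\int_{\mathcal M_t}\Delta\,d\omega$ is bounded and tends to 0 with $t$. Consequently,

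$$t\int_{r\le1,\ \mu(B)\ge t}\frac{\Delta(B)}{\mu(B)}\,d\omega\le\sum_{j\ge0}2^{-j}\int_{\mathcal M_{2^jt}}\Delta\,d\omega\to0.\tag{5.7}$$

For $x\in K$, put $R=\nu(t,x)$ and

$$\mathcal F_x=\{B(y,r):|y-x|\le R/4,\ 3R\le r\le4R\}.$$

The number $\omega(\mathcal F_x)>0$ depends only on $d$. For small $t$, uniformly in $x$, the balls of $\mathcal F_x$ lie in the domain of integration in (5.7).

If $B(y,r)\in\mathcal F_x\cap\mathcal F_{x'}$, then $|x-x'|\le r/6\le2R/3$. Since $\mu(B(x,2R/3))<t$, it follows that

$$\mu\{x:B\in\mathcal F_x\}\le t\quad\text{for every }B.\tag{5.8}$$

Let $B=B(y,r)\in\mathcal F_x$ and $0<c\le1$. Apply the definition of $\Delta(B)$ to the balls centered at $x$ whose radii equal $\nu(ct,x)$ or increase to it. This gives

$$\Bigl|\frac{ct}{\mu(B)}-\Bigl(\frac{\nu(ct,x)}r\Bigr)^d\Bigr|\le\frac{\Delta(B)}{\mu(B)}.$$

Comparing with the case $c=1$, we see that the integrand in (1.4) is at most $2\cdot4^d\Delta(B)/\mu(B)$. Average this bound over $B\in\mathcal F_x$ and integrate in $x$. By (5.8) and (5.7), we obtain (1.4).

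For fixed $c$, Lemma 1 bounds $\ln(\nu(ct,x)/\nu(t,x))$ uniformly. So (1.4) implies (1.3) with $D=d$, and Proposition 1(a) gives $\eta_n^{(k)}\to d$.

Finally, $\tau_{k+1}\to0$ in probability, and $\mathsf P\{\tau_k/\tau_{k+1}\le c\}=c^k$. By (3.4) and (1.4), the distribution function of $(R_{n,i}^{(k)}/R_{n,i}^{(k+1)})^d$ tends to $c^k$. Proposition 1(c) gives the last assertion of the theorem for rational $u$, and monotonicity gives it for all $u$. □

**5.4. Proof of Theorem 3.** Let $a_1,a_2,\dots$ be independent letters with law $p$. We say that an interval $J$ is *isolated at step $j$* if $S_{a_j\dots a_1}J$ misses all the sets $S_iK$ with $i\ne a_j$.

We claim that there is an open interval $J$ meeting $K$ for which the event

$$\mathcal E=\{J\text{ is isolated at every step}\}$$

has positive probability. If the sets $S_iK$ are disjoint, any interval that meets $K$ and is shorter than the distances between them will do.

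For the statement about almost every $b$, we drop the normalization of the diameter and restrict $b$ to a bounded cube. Choose a bounded open interval $J_0$ containing $K$ for all such $b$.

If $x_0\ne x_0'$, then $\pi x-\pi x'$ is a linear form in $b$ whose norm is bounded below uniformly in $x,x'$. To see this, evaluate it at a vector $b$ for which the sets $S_iK$ are disjoint; such a vector exists because $\sum r_i<1$. Hence, within the cube,

$$\operatorname{Leb}\{b:|\pi x-\pi x'|\le\varepsilon\}\le C\varepsilon.\tag{5.9}$$

Fix $z\in X$ and a word $v$ of length $j$. Suppose that $S_vJ_0$ meets $S_iK$, where $i$ is not the first letter of $v$. Then $|\pi(vz)-\pi(wz)|\le Cr_v$ for some $w\in W(r_v)$ beginning with $i$.

The set $W(r_v)$ has at most $Cr_v^{-s}$ elements, where $\sum r_i^s=1$ and $s<1$. By (5.9), the set of such $b$ has measure at most $Cr_+^{j(1-s)}$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $b$ the interval $J_0$ is almost surely isolated at all but finitely many steps.

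For such $b$, there are $j_0$ and a word $v$ such that, with positive probability, $a_{j_0}\dots a_1=v$ and $J_0$ is isolated at all later steps. The interval $J=S_vJ_0$ proves the claim.

On the event $\mathcal E$, every ball $B\subset J$ satisfies

$$\mu(S_{a_j\dots a_1}B)=p_{a_1}\cdots p_{a_j}\,\mu(B),\qquad j\ge1.\tag{5.10}$$

Let $\Xi=\mu\times dr/r$. For $0<t<1$, the jump of $\Psi$ at $-\ln t$ equals

$$\int\ln\frac{\nu(t+,x)}{\nu(t,x)}\,d\mu(x)=\Xi\{(x,r):\mu(B(x,r))=t\}.\tag{5.11}$$

The set $K$ has zero length. So, for $\Xi$-almost every $(x,r)$, both points $x\pm r$ lie in complementary intervals of $K$. For such pairs, $\mu(B(x,r))$ takes only countably many values. Hence, for some $t_0>0$,

$$c_0=\Xi\{(x,r):B(x,r)\subset J,\ \mu(B(x,r))=t_0\}>0.$$

Write $p_i=\gamma^{n_i}$ with $0<\gamma<1$ and positive integers $n_i$. No word with $p_v=\gamma^N$ is a prefix of another such word. Therefore $\mu\ge\sum_{p_v=\gamma^N}p_v\,\mu\circ S_v^{-1}$. By (5.10), (5.11), and the scale invariance of $dr/r$, the jump of $\Psi$ at $-\ln(t_0\gamma^N)$ is at least

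$$c_0\,\mathsf P\bigl(\mathcal E\cap\{n_{a_1}+\dots+n_{a_j}=N\text{ for some }j\}\bigr).$$

These partial sums visit every block of $\max n_i$ consecutive positive integers. So, for infinitely many $N$, the jump is at least $c_0\mathsf P(\mathcal E)/\max n_i$. Proposition 1(b) completes the proof. □

**5.5. Proof of Corollary 3(c).** We verify condition (ii) using the finite overlap structure of this measure; compare [STZ95].

Take $S_i(x)=\lambda x+i\lambda^2$, $i=0,1$, where $\lambda+\lambda^2=1$. Then $K=[0,1]$. For words $v,v'$ of equal length, $S_{v'}^{-1}S_v$ is a translation by some $z$. Appending $i$ to $v$ and $i'$ to $v'$ replaces $z$ by $z/\lambda+(i-i')\lambda$.

The condition $|z|\ge1$ persists under this operation. The only other values reached from 0 are $-\lambda,-\lambda^2,0,\lambda^2,\lambda$, which we denote by $z_1,\dots,z_5$. Let $n_j(v)$ be the number of words $v'$ that give $z_j$. For Borel sets $A\subset[0,1]$,

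$$\mu(S_vA)=2^{-|v|}\sum_{j=1}^5n_j(v)\,\mu(A+z_j).\tag{5.12}$$

Appending a letter to $v$ transforms $(n_1,\dots,n_5)$ as follows:

$$0:\ (n_2+n_3,\,0,\,n_3+n_4,\,n_5,\,n_4),\qquad 1:\ (n_2,\,n_1,\,n_2+n_3,\,0,\,n_3+n_4).$$

Consequently, appending $w_0=011011$ produces the vector $(n_2+2n_3+n_4)\,(1,0,2,0,1)$.

The words $u=0000,\ 0001,\ 0011$ carry $(1,0,2,0,1)$ to

$$(3,0,4,0,1),\qquad(0,3,3,0,4),\qquad(2,0,5,0,3).$$

On these vectors, $n_2+2n_3+n_4$ equals 8, 9, and 10. By (5.12), for every $v$ the three measures $A\mapsto\mu(S_{vw_0uw_0}A)$ on $[0,1]$ are in the proportion $8:9:10$.

Summing (4.1) along an orbit gives

$$f_N(x)=\lim_{r\to0}\ln\frac{\mu(B)}{\mu(S_{x_0\dots x_{N-1}}B)},\qquad B=B(\pi T^Nx,r),$$

and $\pi T^Nx\in(0,1)$ almost surely. So Lemma 2 applies to the words $w_0uw_0$, with $N=n+16$. It gives the incommensurable periods $\ln(9/8)$ and $\ln(10/8)$. Thus (ii) holds, and Theorem 5 and Proposition 1(a) finish the proof. □

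## §6. Dynamical systems and the added coordinate

**6.1. Symbolic systems.** Let $T$ be the shift on a sequence space $X$ with a finite alphabet, and let $P=\mu$ be an ergodic invariant measure of entropy $h$. Take $m(x,r)=\mu(B(x,r))$ and $\ell=\ln\theta$. Then

$$f(x,r)=-\ln\mu(x_0\mid x_1,\dots,x_N),\qquad N=\lceil-\log_\theta r\rceil.$$

These functions converge almost everywhere, their supremum is integrable, and the limit has integral $h$. These are the standard steps in the proof of the Shannon–McMillan–Breiman theorem [Bi65].

Together with Lemma 4, this shows that both kinds of measure in Theorem 4 come from a scaling family over an ergodic system $(X,T,P)$, with

$$\int f\,dP=\dim\mu\int\ell\,dP.\tag{6.1}$$

Conditions (3.1) and (ii) may fail. The added coordinate supplies both.

**6.2. Proof of Theorem 4.** The two factors contract at different speeds, so we introduce a variable $a$ that records the difference. On $\widehat X=X\times\Omega_*\times[0,1)$, with the measure $P\times\mu_*\times da$, put

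$$\widehat m(x,y,a;r)=m(x,r)\,\mu_*(B(y,e^ar)).$$

For $a=0$ these are the masses of balls for $\mu\times\mu_*$.

The ball $B(y,e^ar)$ is the cylinder of length $\lceil-\ln r-a\rceil$, and every letter has probability at most $1/2$. So $\widehat m$ satisfies (3.1) with $C=2$ and $\alpha=\ln2$.

Write $a-\ell(x)=a'-j$, where $a'\in[0,1)$ and $j\ge0$ is an integer. Define

$$\widehat T(x,y,a)=(Tx,\sigma^jy,a'),$$

where $\sigma$ is the shift on $\Omega_*$. For fixed $x$, the map $a\mapsto a'$ is a rotation. For fixed $(x,a)$, the point $\sigma^jy$ has law $\mu_*$. Hence $\widehat T$ preserves the measure.

For $0<r\le1$,

$$\mu_*(B(y,e^{a-\ell(x)}r))=q_{y_0}\cdots q_{y_{j-1}}\,\mu_*(B(\sigma^jy,e^{a'}r)).$$

Since $j$ is bounded, the family $\widehat m$ is scaling, with the same $\ell$ and with

$$\widehat f(x,y,a)=f(x)-\sum_{i<j}\ln q_{y_i}.$$

In $N$ steps, the coordinate $y$ is shifted $j_N=j_N(x,a)$ times, where $|j_N-\ell_N(x)|<1$. Also,

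$$\widehat f_N=f_N(x)-\sum_{i<j_N}\ln q_{y_i}.\tag{6.2}$$

By the ergodic theorem for $T$, the law of large numbers, and (6.1), almost everywhere

$$\ell_N/N\to\int\ell\,dP,\qquad \widehat f_N/N\to(\dim\mu+h_*)\int\ell\,dP.$$

These limits are the conditional means with respect to the $\widehat T$-invariant sets. So condition (i) holds with $D=\dim\mu+h_*$.

Given $n$, choose $N$ so that $j_N>n$ everywhere. Changing the letter $y_n$ does not affect the image under $\widehat T^N$. By (6.2), it changes $\widehat f_N$ by the logarithm of a ratio of two weights. Lemma 2 gives the periods $\ln2$ and $\ln3$, so condition (ii) holds.

Apply Theorem 5 with $A=\{a<\varepsilon\}$. Since

$$\widehat m(x,y,0;r)\le\widehat m(x,y,a;r)\le\widehat m(x,y,0;e^ar),$$

the functions $L$ at $(x,y,a)$ and at $(x,y,0)$ differ by at most $a$. Hence the function $\Psi$ of the measure $\mu\times\mu_*$ satisfies

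$$\limsup_{s\to\infty}\bigl|\Psi(s+v)-\Psi(s)-v/D\bigr|\le2\varepsilon,\qquad v\in\mathbb R.$$

Letting $\varepsilon\to0$ gives (1.3) for $\mu\times\mu_*$. This measure is uniformly perfect, and the product space has the form required in Proposition 1. Part (a) of that proposition completes the proof. □
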